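# The Squared Total Variation as a Function of the Cut – A Lovász Extension of Order $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation on a hypergraph depends only on the cut function. The squared total variation is defined hyperedge by hyperedge, and different hypergraphs can have the same cuts. We show that the cut nevertheless determines it up to the optimal factor $4/3$, whatever the size of the hyperedges. We then construct a Lovász extension of order $p$, which needs no hyperedges and exists for every symmetric submodular function. It satisfies the triangle inequality up to a constant independent of the set function if and only if $p\le2$.

## 1 Introduction

Regularization on graphs rests mainly on the total variation and the Laplacian energy. Both are functions of the cut, since the cuts of a graph determine its weights. Hein, Setzer, Jost and Rangapuram [1] extended them to weighted hypergraphs $H=(V,E,w)$ by
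$$\Omega_{H,p}(f)=\sum_{e\in E}w_e\Big(\max_{i\in e}f_i-\min_{i\in e}f_i\Big)^p ,$$
and recommended $p=2$ for semi-supervised learning. For $p=1$ this is the Lovász extension of the hypergraph cut. They also observed that every 3-uniform hypergraph has the same cuts as some graph, which is false for larger hyperedges [2]. The two objects then share their total variation, but not their functionals for $p>1$. So how much of $\Omega_{H,p}$ belongs to the cut, and how much to the hyperedges chosen to represent it?

Earlier work approaches this question from two sides. One line studies what cuts reveal about hyperedges [3, 4]. Chen, Khanna and Nagda [3] note that three cut values give the weight of the hyperedges meeting two disjoint sets up to a factor 2. Integrating their identity over level sets would determine $\Omega_{H,p}$ up to the same factor. The other line extends $\Omega_{H,p}$ to sums of submodular functions [5, 6]. Those energies depend on how the sum is written, and can change by an unbounded factor when it is regrouped.

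This paper gives two answers. In Section 2.1, we show that hypergraphs with equal cuts have squared total variations within a factor $4/3$, and we find the optimal factor for every $p\ge2$. The 3-uniform example of [1] is the worst case among all hypergraphs. In Sections 2.2 and 2.3, we construct a functional $Q_{F,p}$ from an arbitrary symmetric submodular function $F$. It equals the usual energy on graphs and is within a factor 2 of $\Omega_{H,p}$ on hypergraphs. For $p=2$ it dominates, up to a constant, the energy of every decomposition of $F$. In Section 3, we prove that $Q_{F,p}$ obeys a uniform quasi-triangle inequality exactly when $p\le2$. Section 4 applies this to balanced cuts, and Section 5 discusses the limits of the results.

## 2 The Squared Total Variation and the Cut

We first compare hypergraphs with each other and then pass to general set functions. Throughout, $V$ is finite, $|V|=n$, and all weights are non-negative.

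### 2.1 Hypergraphs with Equal Cuts

For $C\subseteq V$, let $\mathrm{cut}_H(C)$ be the total weight of the hyperedges meeting both $C$ and $\overline C=V\setminus C$.

**Theorem 2.1.** *Let $c_p=2/(1+2^{1-p})$ for $p\ge2$, and $c_p=4/3$ for $1<p\le2$. If $\mathrm{cut}_H=\mathrm{cut}_{H'}$, then*
$$\Omega_{H,p}(f)\le c_p\,\Omega_{H',p}(f)\qquad\text{for all }f\in\mathbb R^V .$$
*For every $p\ge2$ the constant is optimal.*

*Proof.* For optimality, compare one hyperedge of size three and weight 1 with a triangle whose edges have weight $1/2$. Their cuts agree, and at $f=(0,\frac12,1)$ their energies are $1$ and $(1+2^{1-p})/2$.

For the inequality, we construct a quantity that depends only on $f$ and $\mathrm{cut}_H$ and lies between $\Omega_{H,p}(f)/c_p$ and $\Omega_{H,p}(f)$. For $s<t$ put
$$A=\{f\le s\},\qquad M=\{s<f\le t\},\qquad B=\{f>t\}.$$
Let $Z(x,y,z)$ be the expected cut of a random set containing the vertices of $A,M,B$ independently with probabilities $x,y,z$. Define
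$$\begin{aligned}\Psi(s,t)={}&Z(0,1,1)+Z(1,1,0)-Z(1,0,\tfrac12)-Z(1,\tfrac12,0)-Z(\tfrac12,1,0)\\&+Z(1,\tfrac12,\tfrac12)+Z(\tfrac12,1,\tfrac12)+Z(\tfrac12,\tfrac12,1)-Z(\tfrac12,\tfrac12,\tfrac12).\end{aligned}$$
The quantity is $\int\Psi\,d\mu$, where $d\mu=p(p-1)(t-s)^{p-2}\,ds\,dt$ on $\{s<t\}$. By linearity, it suffices to treat one hyperedge $e$ of weight 1. Let it have $a,m,b$ vertices in $A,M,B$, and let $k=|e|$.

Number the nine terms of $\Psi$ in the order written. The function $Z$ is invariant under $(x,y,z)\mapsto(1-x,1-y,1-z)$, and it ignores the probability of any class that $e$ misses. This gives four cases.

- If $a=0$, the pairs $(2,5),(3,7),(4,8),(6,9)$ cancel and term 1 vanishes, so $\Psi=0$.
- If $b=0$, the pairs $(1,3),(4,6),(5,7),(8,9)$ cancel and term 2 vanishes, so $\Psi=0$.
- If $a,b\ge1$ and $m=0$, the pairs $(2,4),(3,6),(5,8),(7,9)$ cancel, so $\Psi=1$.
- If $a,m,b\ge1$, the first five random sets always cut $e$, and $\Psi=1-2^{-k}(2^a+2^m+2^b-2)$.

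In the last case $k\ge3$ and $2^a+2^m+2^b\le2^{k-2}+4$, so $0\le1-\Psi\le\frac14+2^{1-k}$.

Let $\Delta_1,\dots,\Delta_{k-1}$ be the gaps between the sorted values of $f$ on $e$, and let $\Delta$ be their sum. The pairs $(s,t)$ with $a,b\ge1$ have measure $\Delta^p$. Those in the last case have measure
$$\Delta^p-\sum_j\Delta_j^p\le\big(1-(k-1)^{1-p}\big)\Delta^p .$$
Thus $\int\Psi\,d\mu=\Delta^p$ for $k\le2$, while for $k\ge3$,
$$(1-\theta_{k,p})\Delta^p\le\int\Psi\,d\mu\le\Delta^p,\qquad \theta_{k,p}=\big(\tfrac14+2^{1-k}\big)\big(1-(k-1)^{1-p}\big).$$

The inequality $\theta_{k,2}\le\frac14$ is equivalent to $k-2\le2^{k-3}$, which holds for all $k\ge3$. This settles $p\le2$, because $\theta_{k,p}$ increases with $p$. For $p\ge2$, put $x=2^{1-p}\le\frac12$ and $q=\log_2(k-1)\ge1$. The chord slope $(1-x^q)/(1-x)$ is non-decreasing in $x$. Hence
$$\theta_{k,p}\le2(1-x)\theta_{k,2}\le\tfrac12(1-x)=1-1/c_p .\qquad\square$$

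In particular, the cut determines the optimal value of the learning problem $\min_f\frac12\|f-Y\|_2^2+\lambda\Omega_{H,2}(f)$ of [1] up to a factor $4/3$. The same holds for every min–max eigenvalue of $\Omega_{H,2}$ with respect to a fixed norm.

### 2.2 The Lovász Extension of Order $p$

Theorem 2.1 suggests defining the energy from the cut directly. From now on, $F:2^V\to\mathbb R$ is submodular, with $F(\emptyset)=0$ and $F(C)=F(\overline C)$. Such a function is non-negative and subadditive. Its Lovász extension
$$\mathrm{TV}(f)=\int_{\mathbb R}F(\{f>t\})\,dt$$
is convex [7]. For disjoint sets we write
$$F(S\mid P)=F(S\cup P)-F(P),\qquad I(A,B)=F(A)+F(B)-F(A\cup B).$$
By submodularity, $F(S\mid P)$ is non-increasing in $P$.

In general, no graph reproduces $F$ on all sets. Once the vertices are ordered, however, one graph reproduces it on all intervals. The formula below is that of the circular decomposition of a Kalmanson metric [8].

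**Lemma 2.1.** *Let $V=\{1,\dots,n\}$. There is a unique weighted graph $G$ without loops whose cut equals $F$ on every interval $[i,j]$. Its weights are*
$$W_{ij}=\tfrac12\big(F([i,j-1])+F([i+1,j])-F([i,j])-F([i+1,j-1])\big)\ge0,\qquad i<j .$$

*Proof.* Non-negativity is submodularity. Applied to the cut of any graph, the formula returns its weights, which proves uniqueness. For the same reason, these second differences vanish for $D=F-\mathrm{cut}_G$, so $D$ is additive on intervals. By symmetry, $2D([1,j])=D([1,j])+D([j+1,n])=D(V)=0$. Hence $D$ vanishes on all intervals. $\square$

**Definition 2.1.** Let $f\in\mathbb R^V$, order $V$ so that $f_1\le\dots\le f_n$, and let $G_f$ be the graph of Lemma 2.1. For $p\ge1$, the **Lovász extension of order $p$** of $F$ is
$$Q_{F,p}(f)=\sum_{i<j}W_{ij}(f_j-f_i)^p .$$

We usually write $Q_p$. Three functions of a scale $r>0$ will be used:
$$\begin{aligned}b_f(r)&=\int_{\mathbb R}F(\{s<f\le s+r\})\,ds=2\sum_{i<j}W_{ij}\min\{r,f_j-f_i\},\\K_f(r)&=2\,\mathrm{TV}(f)-b_f(r)=2\sum_{i<j}W_{ij}(f_j-f_i-r)_+,\\N_f(r)&=2\sum_{f_j-f_i>r}W_{ij}.\end{aligned}$$
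Here $N_f$ is the right derivative of $b_f$, and $K_f$ is non-negative and non-increasing. Integrating edge by edge gives, for $p>1$,
$$Q_p(f)=\frac p2\int_0^\infty r^{p-1}N_f(r)\,dr=\frac{p(p-1)}2\int_0^\infty r^{p-2}K_f(r)\,dr .\tag{1}$$

Since also $Q_1=\mathrm{TV}$, the definition does not depend on how ties are broken. Moreover, $Q_{F,p}$ is linear in $F$, satisfies $Q_{F,p}(\mathbf 1_C)=F(C)$, and can be evaluated from $O(n^2)$ values of $F$. By Lemma 2.1, it is the only functional that equals $\Omega_{G,p}$ on graphs and uses $F$ only on the bands $\{s<f\le t\}$. In the language of Jost and Zhang [9], $Q_2$ is the diagonal of the piecewise bilinear extension of $\frac12(F(X)+F(Y)-F(X\triangle Y))$.

**Proposition 2.1.** *If $F=\mathrm{cut}_H$, then $\frac12\Omega_{H,p}\le Q_{F,p}\le\Omega_{H,p}$.*

*Proof.* By linearity, consider one hyperedge $e$ of weight 1. Join its vertices in sorted order by a cycle with weights $1/2$. An interval cuts two edges of this cycle if it cuts $e$, and none otherwise. So the cycle is $G_f$. In the notation of the proof of Theorem 2.1, $Q_p(f)=\frac12(\Delta^p+\sum_j\Delta_j^p)$. $\square$

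For a 3-uniform hypergraph, $G_f$ does not depend on $f$ and is the graph found in [1].

### 2.3 A Variational Formula

Differently ordered functions are evaluated on different graphs. To compare them, we need a description of $N_f$ that does not refer to the order.

A *scheme* is a sequence of pairs $(S_\alpha,P_\alpha)$ in which the $S_\alpha$ partition $V$ and $P_\alpha\subseteq\bigcup_{\beta<\alpha}S_\beta$. Its *cost* is $\sum_\alpha F(S_\alpha\mid P_\alpha)$. Its *$f$-width* is the largest value of $|f_i-f_j|$ with $i,j$ in one set $S_\alpha\cup P_\alpha$. When $F$ is an entropy, such sums are the Markov upper bounds used in [10].

**Lemma 2.2.** *$N_f(r)$ is the minimal cost of a scheme of $f$-width at most $r$.*

*Proof.* Take such a scheme. Split each $S_\alpha$ into singletons, and condition each singleton on $P_\alpha$ and the earlier elements of $S_\alpha$. This preserves cost and width, so we may assume that the pairs are $(\{i\},P_i)$. Let $U_i$ be the set of vertices preceding $i$ in the scheme, and put
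$$\varphi_i(u,v)=F\big(\{i\}\mid U_i\cap\{f_i-u\le f\le f_i+v\}\big).$$
This is non-increasing in both arguments. Since $F(X)=\sum_{i\in X}F(\{i\}\mid X\cap U_i)$ for every $X$, we have
$$b_f(t)=\sum_i\int_0^t\varphi_i(u,t-u)\,du\qquad\text{for all }t>0.\tag{2}$$

Choose $u_i\in[0,r]$ with $P_i\subseteq\{f_i-u_i\le f\le f_i+r-u_i\}$. For $t=r+\varepsilon$, split the $i$-th integral at $u_i$ and $u_i+\varepsilon$. By monotonicity, its three parts are at most
$$\int_0^{u_i}\varphi_i(u,r-u)\,du,\qquad\varepsilon F(\{i\}\mid P_i),\qquad\int_{u_i}^r\varphi_i(u,r-u)\,du .$$
So $b_f(r+\varepsilon)-b_f(r)$ is at most $\varepsilon$ times the cost, and $N_f(r)$ is at most the cost.

For equality, sort $V$ by $f$ and take $P_i=\{j<i:f_i-f_j\le r\}$. Then $\varphi_i(u,v)$ is independent of $v$ and right-continuous in $u$. Differentiating (2) from the right gives the cost of this scheme. $\square$

**Corollary 2.1.**

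*(a) If $|f_i-f_j|\le r$ implies $|h_i-h_j|\le r'$, then $N_h(r')\le N_f(r)$. In particular, $Q_p(\psi\circ f)\le Q_p(f)$ for every 1-Lipschitz $\psi$.*

*(b) If $|f_i-f_j|>r$ for all $i\in A$ and $j\in B$, then $I(A,B)\le N_f(r)$.*

*Proof.* In (a), every scheme of $f$-width at most $r$ has $h$-width at most $r'$. For (b), apply (a) with $h=\mathbf 1_B-\mathbf 1_A$ and $r'=1$. The sets $A$, $B$ and $\overline{A\cup B}$ are intervals in the order of $h$, so Lemma 2.1 gives $N_h(1)=I(A,B)$. $\square$

The next lemma recovers information about $f$ from periodic unions of bands. For $\tau>0$, let
$$A_{\tau,s}=\{i:f_i-s\in(0,\tau/3]+\tau\mathbb Z\},\qquad J_f(\tau)=\frac1\tau\int_0^\tau I(A_{\tau,s},A_{\tau,s+\tau/2})\,ds .$$

**Lemma 2.3.** *Both $K_f(\tau/3)$ and $2\,\mathrm{TV}(f)-\tau\max F$ are at most $\sum_{j\ge1}2^{j-1}\tau J_f(2^j\tau)$.*

*Proof.* Put $\sigma(\tau)=\int_0^\tau F(A_{\tau,s})\,ds$. The complement of $A_{\tau,s}\cup A_{\tau,s+\tau/2}$ is $A_{\tau/2,s+\tau/3}$. By symmetry of $F$,
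$$\sigma(\tau)-\sigma(\tau/2)=\tfrac12\tau J_f(\tau).$$
For large $\tau$ at most one band of $A_{\tau,s}$ is non-empty, and $\sigma(\tau)=b_f(\tau/3)=2\,\mathrm{TV}(f)$. So the series telescopes to $2\,\mathrm{TV}(f)-\sigma(\tau)$. Finally, $\sigma(\tau)\le\tau\max F$, and $\sigma(\tau)\le b_f(\tau/3)$ by subadditivity. $\square$

As a first consequence, $Q_2$ bounds the energy that Li and Milenkovic [5] attach to any decomposition of $F$.

**Proposition 2.2.** *Let $F=\sum_eF_e$, where the $F_e\ne0$ are symmetric, submodular and vanish on $\emptyset$. Then*
$$\sum_e\frac{\mathrm{TV}_{F_e}(f)^2}{\max F_e}\le36\,Q_{F,2}(f).$$

*Proof.* By linearity of $Q_{F,2}$, we may assume that there is one summand. Corollary 2.1(b) gives $J_f(\tau)\le N_f(\tau/6)\le72\,Q_2(f)/\tau^2$. Lemma 2.3 then yields $2\,\mathrm{TV}(f)\le\tau\max F+36\,Q_2(f)/\tau$. Optimize over $\tau$. $\square$

## 3 The Triangle Inequality

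For $p=1$, convexity of the Lovász extension is the triangle inequality. For hypergraph cuts, Proposition 2.1 gives it up to a constant for every $p$. A general $F$ has no hyperedges to compare with, and the answer depends on $p$.

**Theorem 3.1.** *Let $p\ge1$. There is a constant $C_p$ such that*
$$Q_{F,p}(f+g)\le C_p\big(Q_{F,p}(f)+Q_{F,p}(g)\big)$$
*for all $V$, $F$, $f$ and $g$ if and only if $p\le2$. Moreover, whenever $|h_i-h_j|\le|f_i-f_j|+|g_i-g_j|$ for all $i,j$,*
$$Q_{F,2}(h)\le300\big(Q_{F,2}(f)+Q_{F,2}(g)\big).\tag{3}$$

To prove (3), we place the vertices in the plane at $(f_i,g_i)$ and build a scheme from a square grid. Its cost at each scale is bounded by the increment of a potential, and these increments telescope. Two ideas come from physics. Step 1 uses the classical concavity of translation-averaged entropy [11]. The exponent 2 was suggested by the counting of corners in the bound of Bravyi, Poulin and Terhal for planar quantum codes [12].

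*Proof.* **The case $p=2$.** For a finite union $R$ of bounded rectangles, define
$$\Phi(R)=\int_{\mathbb R^2}F\big(\{i:(f_i,g_i)\in z+R\}\big)\,dz .$$
This set function is submodular and translation invariant. Put
$$\phi(x,y)=\Phi\big((0,x]\times(0,y]\big),\qquad\gamma(x,y)=\phi(x,y)-2x\,\mathrm{TV}(g)-2y\,\mathrm{TV}(f).$$

*Step 1: rectangles.* For $t>0$, the increment $\phi(x+t,y)-\phi(x,y)$ is non-increasing in $x$, by submodularity and translation invariance. Once $x$ exceeds the range of $f$, it equals $t\,b_g(y)$. Indeed, a further increase of $x$ only adds positions at which the horizontal window contains every value of $f$. Arguing likewise in the other variable, we obtain
$$\gamma(x+t,y)-\gamma(x,y)\ge-tK_g(y),\qquad\gamma(x,y+t)-\gamma(x,y)\ge-tK_f(x).\tag{4}$$

Fix $\delta>0$ and set
$$\eta(\delta)=\gamma(4\delta,4\delta)-\gamma(\delta,\delta)+3\delta\big(K_f(\delta)+K_g(\delta)\big).$$
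Every step up or to the right in the grid $\{\delta,2\delta,3\delta,4\delta\}^2$ lies on a monotone path from $(\delta,\delta)$ to $(4\delta,4\delta)$. This path has three steps in each direction. Applying (4) to its other steps shows that the given step increases $\gamma$ by at most $\eta(\delta)$.

*Step 2: L-shapes.* For $a,b,c,d\in\{1,2\}$, let
$$L_{abcd}=\delta\cdot\Big(\big((-a,b]\times(-c,d]\big)\setminus\big((0,b]\times(0,d]\big)\Big),$$
$$\ell_{abcd}=\Phi(L_{abcd})-2\delta(a+b)\,\mathrm{TV}(g)-2\delta(c+d)\,\mathrm{TV}(f).$$
Raising one index from 1 to 2 attaches a rectangle of thickness $\delta$ and of length $\delta,2\delta,3\delta$ or $4\delta$. The old shape contains the congruent rectangle on the other side of the attaching edge. By submodularity, the increase of $\Phi$ is at most its increase when the old shape is replaced by that rectangle. Hence $\ell_{abcd}$ increases by at most an increment of $\gamma$ from Step 1, and so by at most $\eta(\delta)$.

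Write $\ell(\delta)=\ell_{1111}$, so that $\ell_{2222}=\ell(2\delta)$. We have shown that
$$\ell_{2111}\le\ell(\delta)+\eta(\delta),\qquad\ell_{1211}\ge\ell(2\delta)-3\eta(\delta).\tag{5}$$

*Step 3: the scheme.* Partition the plane by a translate of the grid of $\delta$-squares. Order the squares row by row from the bottom, and from left to right within a row. Let $S_\alpha$ be the set of vertices in a square. Let $P_\alpha$ be the set of vertices in its western, south-western, southern and south-eastern neighbors.

These four neighbors form a translate of $L_{1211}$. Together with the square itself, they form a translate of $L_{2111}$, which fits in a $3\delta\times2\delta$ box. So the scheme has $h$-width at most $5\delta$. Apply Lemma 2.2 and integrate over the translates of the grid. With (5), this gives
$$\delta^2N_h(5\delta)\le\Phi(L_{2111})-\Phi(L_{1211})=\ell_{2111}-\ell_{1211}\le\ell(\delta)-\ell(2\delta)+4\eta(\delta).$$
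In terms of the potential $\Pi(\delta)=4\gamma(\delta,\delta)+4\gamma(2\delta,2\delta)-\ell(\delta)$, this reads
$$\delta^2N_h(5\delta)\le\Pi(2\delta)-\Pi(\delta)+12\delta\big(K_f(\delta)+K_g(\delta)\big).\tag{6}$$

*Step 4: the extreme scales.* Subadditivity gives $0\le\Phi(R)\le\mathrm{area}(R)\sum_iF(\{i\})$. Thus $\Pi(\delta)=O(\delta)$ as $\delta\to0$.

Now let $\delta$ be so large that one $\delta$-square $S$ contains all points $(f_i,g_i)$ in its interior. The grid through $z\in S$ splits $V$ into the quadrants $V_{++},V_{+-},V_{-+},V_{--}$ determined by $X=\{f>z_1\}$ and $Y=\{g>z_2\}$. Put
$$u=F(V_{++})+F(V_{--}),\qquad v=F(V_{+-})+F(V_{-+}),\qquad w=F(X)+F(Y).$$
Submodularity and symmetry give $u\le w$ and $v\le w$. We have
$$\phi(\delta,\delta)=\int_S(u+v)\,dz,\qquad\int_Sw\,dz=\delta\big(\mathrm{TV}(f)+\mathrm{TV}(g)\big),$$
and therefore $\gamma(\delta,\delta)\le0$.

Eight grid translates of $L_{1111}$ meet the four squares around $z$. They contain the vertex sets
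$$\overline{V_{++}},\quad V_{++},\quad V_{--},\quad V_{--},\quad V_{+-},\quad V_{-+},\quad X,\quad Y .$$
Hence $\Phi(L_{1111})=\int_S(2u+v+w)\,dz\ge2\phi(\delta,\delta)$, that is, $\ell(\delta)\ge2\gamma(\delta,\delta)$. It follows that $\Pi(\delta)\le0$ for all large $\delta$.

Integrate (6) against $d\delta/\delta$ over $(0,T)$. The potential contributes $\int_T^{2T}\Pi(\delta)\,d\delta/\delta$, which is non-positive for large $T$. Letting $T\to\infty$ and using (1), we get $Q_2(h)/25\le12\,(Q_2(f)+Q_2(g))$. This proves (3).

**The case $1<p<2$.** Let $h=f+g$, and let $A_{\tau,s}$ be the sets of Lemma 2.3 for $h$. Put $\alpha=2\pi(f-s)/\tau+\pi/6$ and $\beta=2\pi g/\tau$. The function
$$u=\sin(\alpha+\beta)=\sin\alpha\cos\beta+\cos\alpha\sin\beta$$
is at least $\frac12$ on $A_{\tau,s}$ and at most $-\frac12$ on $A_{\tau,s+\tau/2}$. Corollary 2.1(b) for all $r<1$, together with (1), gives
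$$I(A_{\tau,s},A_{\tau,s+\tau/2})\le2Q_2(u).$$
Inequality (3) applies to sums, and also to products of functions bounded by 1. Hence
$$Q_2(u)\le300^2\big(Q_2(\sin\alpha)+Q_2(\cos\alpha)+Q_2(\sin\beta)+Q_2(\cos\beta)\big).$$
By Corollary 2.1(a), $N_{\sin\alpha}(r)\le N_f(\tau r/2\pi)$, and $N_{\sin\alpha}(r)=0$ for $r\ge2$. The other three functions are treated in the same way. Therefore
$$J_h(\tau)\le4\cdot300^2\int_0^2r\,(N_f+N_g)\Big(\frac{\tau r}{2\pi}\Big)\,dr .$$
Combining this with (1) and Lemma 2.3, we find, with constants depending only on $p$,
$$\begin{aligned}Q_p(h)&\lesssim\int_0^\infty\tau^{p-2}K_h(\tau/3)\,d\tau\lesssim\sum_{j\ge1}2^{j(1-p)}\int_0^\infty\tau^{p-1}J_h(\tau)\,d\tau\\&\lesssim\Big(\int_0^2r^{1-p}\,dr\Big)\big(Q_p(f)+Q_p(g)\big).\end{aligned}$$
The series converges because $p>1$, and the last integral because $p<2$.

**The case $p>2$.** Take two copies of the grid graph on $\{0,\dots,k\}^2$, where $k\ge3$. Join the two copies of $(x,y)$ by an edge if $x=0$, if $y=0$, or if $(x,y)=(k,k)$. Call the resulting graph $\Gamma$.

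Let $\mathcal Z(S)$ be the cycle space of the subgraph induced by $S$, and let $c(S)$ be its number of components. We have $\mathcal Z(S)\cap\mathcal Z(S')=\mathcal Z(S\cap S')$ and $\mathcal Z(S)+\mathcal Z(S')\subseteq\mathcal Z(S\cup S')$. So $\dim\mathcal Z$ is supermodular, and
$$F(S)=\dim\mathcal Z(V)-\dim\mathcal Z(S)-\dim\mathcal Z(\overline S)=\mathrm{cut}_\Gamma(S)+1-c(S)-c(\overline S)$$
is symmetric and submodular, with $F(\emptyset)=0$.

Let $f=x$ and $g=y$. Every non-empty band of $f$ is connected. If it has $j\in\{0,1,2\}$ interfaces with its complement, then its cut in $\Gamma$ is $2(k+1)j$ and its complement has $j$ components. So its $F$-value is $(2k+1)j$, as for a path with $k$ edges of weight $2k+1$. By (1) and the symmetry between $x$ and $y$,
$$Q_p(f)=Q_p(g)=k(2k+1).$$

Now let $A=\{x+y\le k\}$, $B=\{x+y=2k\}$ and $M=\overline{A\cup B}$. No edge joins $A$ to $B$. The sets $A,B,\overline A,\overline B$ are connected, while $M$ and $A\cup B$ each have two components. This gives $I(A,B)=1$. By Corollary 2.1(b), $N_{f+g}(r)\ge1$ for $r<k$, so $Q_p(f+g)\ge k^p/2$. For $p>2$, the ratio to $k(2k+1)$ is unbounded. $\square$

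## 4 Balanced Cuts

Spectral partitioning needs two operations: thresholding one function, and combining several functions into localized ones. Lemma 2.1 provides the first and Theorem 3.1 the second.

Assume that the degrees $d_i=F(\{i\})$ are positive. Let $\mathrm{vol}(C)=\sum_{i\in C}d_i$ and $\|f\|^2=\sum_id_if_i^2$. For $k\le n$, define
$$\lambda_k=\inf_{\dim U=k}\ \sup_{0\ne f\in U}\frac{Q_2(f)}{\|f\|^2},\qquad\rho_k=\min_{C_1,\dots,C_k}\ \max_j\frac{F(C_j)}{\mathrm{vol}(C_j)},$$
where the $C_j$ are disjoint and non-empty.

**Theorem 4.1.** *Every $f\ge0$ with $f\ne0$ has a non-empty level set $C=\{f>t\}$, $t\ge0$, such that $F(C)/\mathrm{vol}(C)\le\sqrt{2Q_2(f)}/\|f\|$. Furthermore,*
$$\lambda_k/2\le\rho_k\le\kappa_k\sqrt{\lambda_k},$$
*where $\kappa_k$ depends only on $k$.*

*Proof.* Singletons and level sets are intervals. So $G_f$ has degrees $d_i$, and by Cauchy–Schwarz,
$$\int_0^\infty F(\{f^2>t\})\,dt=\sum_{i<j}W_{ij}(f_j^2-f_i^2)\le\sqrt{2Q_2(f)}\,\|f\| .$$
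Since $\int_0^\infty\mathrm{vol}(\{f^2>t\})\,dt=\|f\|^2$, the first claim follows.

For $f=\sum_jc_j\mathbf 1_{C_j}$, break ties so that every $C_j$ is an interval. Then $Q_2(f)\le2\sum_jc_j^2F(C_j)$, which gives $\lambda_k\le2\rho_k$.

For the upper bound, we use a crude form of the radial localization of [13]. Let $f^1,\dots,f^k$ be orthonormal with $Q_2(f^l)\le\lambda$. Give the point $x_i=(f^1_i,\dots,f^k_i)$ the mass $d_i|x_i|^2$. The total mass is $k$, and $\sum_id_i\langle u,x_i\rangle^2=1$ for every unit vector $u$. Choose $0<\alpha<\pi/10$ with $(k-1)/\cos^2(5\alpha)\le k-\frac12$, and cover the sphere by $m=m(k)$ caps of angular radius $\alpha$.

Suppose that fewer than $k$ unit vectors have been chosen. The points at an angle greater than $5\alpha$ from all of them have mass at least $\frac12$. Some cap contains the directions of at least $1/(2m)$ of that mass, and we choose its center next. This yields $u_1,\dots,u_k$ at pairwise angles greater than $4\alpha$. The functions
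$$h^j_i=\big(\langle u_j,x_i\rangle-|x_i|\cos2\alpha\big)_+$$
have disjoint supports and satisfy $\|h^j\|^2\ge(\cos\alpha-\cos2\alpha)^2/(2m)$.

Each $h^j$ is built from the $f^l$ by $O(k)$ contractions, sums and operations $(v,w)\mapsto\sqrt{v^2+w^2}$. By (3), $Q_2(h^j)$ is at most $\lambda$ times a constant depending only on $k$. Thresholding each $h^j$ completes the proof. $\square$

The dependence on $k$ is much weaker than for graphs [13]. However, the theorem uses only $F$ and its own degrees. The inequalities of [5] involve a decomposition and the degrees $\sum_{e\ni i}\max F_e$, which can be much larger.

## 5 Examples

We close with three examples that mark the limits of the results.

**Minimizers.** Theorem 2.1 compares energies, and the predictions can still differ. Fix $f$ on vertices $1,2,3$, and attach an unlabeled vertex $v$ by the three hyperedges $\{v,i,j\}$ of weight 1. Then $\Omega_{H,2}$ is minimized when $f_v$ is the median of $f_1,f_2,f_3$. The graph with the same cuts gives their mean.

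**Submodular hyperedges.** Theorem 2.1 has no analogue for the energies in Proposition 2.2. Let $F$ be the cut of a path with $m$ unit edges, and let $f$ be the indicator of an endpoint. The energy is $1$ if $F$ is decomposed into edges, and $1/m$ if it is kept as one summand. In both cases $Q_{F,2}(f)=1$.

**Convexity.** The functional $Q_2$ need not be convex. For one hyperedge of size four and weight 1, it equals $24$ at $(0,2,4,6)$ and at $(0,4,2,6)$, but $27$ at their midpoint.

For hypergraph cuts, $Q_p$ is always within a factor 2 of a convex function. For general $F$ and $p>2$, Theorem 3.1 shows that no constant factor suffices. We do not know whether one suffices for $1<p\le2$, since our constant grows when the inequality is iterated over many summands. The optimal constant in Theorem 2.1 for $1<p<2$ also remains open.
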